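# Non-negative super-resolution when most samples are outliers: list decoding for the Gaussian kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $k$ non-negative point sources in $[0,1]$, observed through $m$ equispaced samples of their convolution with a Gaussian of known width $\sigma$. Only a fraction $\alpha$ of the samples is reliable. The others are chosen by an adversary, and the sources need not be separated. We give a deterministic polynomial-time algorithm that returns at most $2/\alpha$ measures, one of which is close to the signal, provided that $m\gtrsim \alpha^{-2}\log(2/\alpha)(k+\sigma^{-2}+\alpha^{-1})$. For fixed $\alpha$, a second algorithm needs a number of samples that is independent of $\sigma$. It uses $O(k^{1+\gamma})$ samples, for any fixed $\gamma>0$, in time polynomial in $m$ and $1/\sigma$, or $O(k\log 2k)$ samples in quasi-polynomial time. Our bounds amplify the noise on the reliable samples exponentially, so the results concern data of high, but polynomially bounded, bit precision.

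## 1 Problem setup

Let $x=\sum_{i=1}^k a_i\delta_{t_i}$ be a non-zero measure on $[0,1]$ with $a_i\ge0$ and $\sum_i a_i\le1$. Let $\phi(t)=e^{-t^2/\sigma^2}$ with $0<\sigma\le1$. We observe
$$
y_j=\int\phi(t-s_j)\,x(\mathrm dt)+w_j,\qquad s_j=\frac{j}{m-1},\quad j=0,\dots,m-1. \tag{1}
$$
Our only assumption on the noise is that, for an unknown set $G$ of indices,
$$
|G|\ge\alpha m\qquad\text{and}\qquad |w_j|\le\eta\quad\text{for } j\in G. \tag{2}
$$
The parameters $k$, $\sigma$ and $\alpha,\eta\in(0,1]$ are given. The set $G$ and the samples outside it may depend on $x$ in any way.

### 1.1 Motivation: beyond the $\ell_1$ data fidelity

Chrétien, Thompson and Toader [1] fit (1) by minimising the $\ell_1$ norm of the residual over non-negative measures. They bound the effect of small noise on the dual solution and on the sources. The usual reason for choosing an $\ell_1$ fidelity is resistance to gross errors, which such a local analysis does not cover. This raises the question of how much corruption any efficient method can withstand.

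For $\alpha\le1/2$, no single estimate can be right, because the data may interleave the samples of $\lfloor1/\alpha\rfloor$ different signals. The appropriate goal is a list of $O(1/\alpha)$ candidates that contains the signal. We show that such a list can be computed efficiently. The convex programs we use are solved through semi-infinite duals of the type studied in [1].

### 1.2 Contributions

Under (1) and (2), with no grid or separation condition on the sources, we prove the following.

- For fixed $\alpha$, a number $O(k+\sigma^{-2})$ of samples suffices in polynomial time (Theorem 1). The result also allows $\alpha$ to tend to zero.
- For fixed $\alpha$ and $\gamma>0$, a number $O(k^{1+\gamma})$ of samples suffices for every $\sigma$, in time polynomial in $m$, $1/\sigma$ and $\log(2/\eta)$ (Theorem 3).

### 1.3 Comparison with previous work

#### 1.3.1 Convex programming

Without outliers, non-negativity removes the need for separation, and $2k+1$ samples determine $x$ [2, 3]. Guarantees with sparse outliers are given for Gaussian deconvolution in [4] and for line spectra in [5]. Both require separated sources and a minority of outliers.

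#### 1.3.2 Prony's method with errors

After rescaling, (1) is an exponential sum sampled on an arithmetic progression. Kaltofen and Pernet [6] decode such sums by finding an uncorrupted progression of length $2k$. For a constant fraction of errors, this requires $m$ to be at least exponential in $k$, since a random set of density less than one contains only progressions of length $O(\log m)$.

Kaltofen and Yang [7] list decode $E$ errors from $\lfloor\frac43E+2\rfloor k$ values, which is an error fraction of order $1/k$. Their coefficients may have either sign. For non-negative coefficients and fixed $\sigma$, Theorem 1 needs $(1+\gamma)E+O_{\gamma,\sigma}(k)$ values.

Guessing $2k+1$ reliable samples at random takes exponentially many trials. We know of no earlier polynomial-time method for (1) that tolerates an adversarial majority with $m$ polynomial in $k$.

#### 1.3.3 List decoding

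Our interpolation step is Sudan's method for Reed–Solomon codes [8, 9]. Arora and Khot [10] studied polynomial fitting with both outliers and real-valued noise. List-decodable regression [11, 12] relies on random, anti-concentrated designs, which are not available here.

We use three other known ideas. The first is that an auxiliary analytic function with many zeros is small, as in transcendence theory and in [13]. The second is majorisation by Hermite interpolants, as in the moment comparison theorems of [14]. The third is the overlapping iteration of Schwarz's alternating method, which is the model for the proof of Theorem 3.

### 1.4 Plan of the paper

Sections 2 and 3 state the results, and Section 4 proves them. Section 5 concludes. Appendix A treats the convex subproblem.

## 2 Recovery from a minority of reliable samples

**Informal Theorem.** *For a fixed kernel and sufficiently precise data, $O(k)$ equispaced samples allow $k$ non-negative sources to be narrowed down to a constant number of candidates in polynomial time, even if 99% of the samples are adversarial.*

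Below, $C,C_0,C_1,\dots$ are absolute constants, and $C\ge1$ may change between occurrences. All running times are also polynomial in the length of the input.

**Theorem 1 (List decoding in polynomial time).** *Suppose that*
$$
m\ \ge\ C_0\,\alpha^{-2}\log(2/\alpha)\,\big(k+\sigma^{-2}+\alpha^{-1}\big). \tag{3}
$$
*A deterministic algorithm, running in time polynomial in $m$ and $\log(2/\eta)$, returns at most $2/\alpha$ non-negative measures on $[0,1]$ with at most $2k+1$ atoms each. For every $x$ satisfying (1) and (2), some returned measure $\hat x$ satisfies*
$$
\sup_{s\in[0,1]}\Big|\int\phi(t-s)\,(\hat x-x)(\mathrm dt)\Big|\le K\eta, \tag{4}
$$
*with $K=e^{Cm}$.*

When $k$ dominates the last factor in (3), about $\sqrt{km}$ reliable samples suffice, up to a logarithm. This is the order of Sudan's threshold for a Reed–Solomon code of dimension $2k$.

Sudan's argument does not apply directly, because powers of a $k$-term exponential sum have too many terms. We apply it to the residual of a current estimate, where it holds approximately. This gives several improved estimates, which we prune before repeating. Non-negativity ensures that the residual has controlled growth in the complex plane at every stage.

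The bound on the blurred signal comes with a bound on the sources.

**Proposition 2 (Error in the sources).** *In Theorem 1, and in Theorem 3 below, the measure $\hat x$ also satisfies*
$$
\Big|\int f\,\mathrm d(\hat x-x)\Big|\le Ck^2e^{2/\sigma^2}(K\eta)^{1/(2k+2)}
$$
*for every $f$ with $|f|\le1$ and $|f'|\le1$ on $[0,1]$.*

## 3 A number of samples independent of $\sigma$

For a narrow kernel, the term $\sigma^{-2}$ dominates (3). The next result removes it.

**Theorem 3 (List decoding for every width).** *For each $\alpha\in(0,1]$ there is a constant $C_\alpha$ with the following property. Let $R\ge8$ be an integer and suppose that*
$$
m\ge C_\alpha\,kR\log m. \tag{5}
$$
*Then a deterministic algorithm returns a list as in Theorem 1, with $K=m^{C(m+\sigma^{-2})}$, in time*
$$
(m+\sigma^{-2})^{C_\alpha(\log m/\log R)^2}\,\operatorname{poly}\big(\log(2/\eta)\big).
$$

Taking $R$ of order $m^{\gamma/(2+2\gamma)}$ gives polynomial time when $m\ge C_{\alpha,\gamma}k^{1+\gamma}$. The exponent depends on $\alpha$ and $\gamma$. Taking $R=8$ gives quasi-polynomial time when $m\ge C'_\alpha k\log 2k$.

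### 3.1 Discussion

The list size is optimal up to a constant, by the interleaving example. The linear dependence on $k$ in (3) is also optimal, since $x$ has $2k$ parameters.

Some exponential amplification of noise is unavoidable. If all reliable samples lie in $[0,1/2]$, a unit source at $t=1$ changes them by at most $e^{-1/(4\sigma^2)}$. We do not claim that our values of $K$ are sharp.

The algorithm of Theorem 3 decodes each group of nearby sources on its own short window of samples. Combining the resulting lists directly would give exponentially many candidates. We show that the influence of all other groups on one window is determined by $O(\log m/\log R)$ local estimates, and we combine only those.

## 4 Proofs

### 4.1 Exponential form and basic tools

Put $\Omega=2/((m-1)\sigma^2)$, so that $2\sigma^{-2}\le m\Omega\le4\sigma^{-2}$. Let $\mu$ be the image of $e^{-t^2/\sigma^2}x(\mathrm dt)$ under $\omega=\Omega t$, and let $Y_j=e^{s_j^2/\sigma^2}y_j$. After multiplying $\eta$ by $e^{1/\sigma^2}$, a factor that $K$ absorbs, we have
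$$
|Y_j-v(j)|\le\eta\quad(j\in G),\qquad v(z)=\int e^{z\omega}\,\mu(\mathrm d\omega). \tag{6}
$$

All measures below are finitely supported, and we identify a measure with its transform $\int e^{z\omega}\,\mathrm d(\cdot)$. A *candidate* is a non-negative measure on $[0,\Omega]$ of mass at most one. If $u$ is a candidate, the negative atoms of $u-v$ lie among the at most $k$ atoms of $\mu$. Write
$$
\|g\|=\max_{|z|\le m}|g(z)|,\qquad A=2k+m\Omega .
$$

We prove both theorems for (6), for any $\Omega,\eta>0$, with $m\Omega$ in place of $\sigma^{-2}$. The conclusion is $\|u-v\|\le K\eta$ for some listed candidate $u$, which implies (4).

Computations use polynomially many bits. A test against a tolerance may accept values up to twice that tolerance, which affects only constants. Any branch based on a wrong guess is abandoned if it fails or exceeds the time bound for a correct guess.

**Lemma 4 (Fitting).** *Suppose that some candidate satisfies finitely many constraints $|u(z)-f_i(z)|\le e^{h_i+b_i\operatorname{Re}z}$, each on a horizontal segment in $|z|\le m$. Here each $f_i$ is an explicit exponential sum plus a polynomial. Then one can find a candidate satisfying the constraints with doubled tolerances. The time is polynomial in $m(1+\Omega)$, the $|h_i|$ and $|b_i|$, and the description lengths and frequencies of the $f_i$.*

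This is a standard use of the ellipsoid method; see Appendix A.

**Lemma 5 (Growth and small values).** *Let $g=u-v$ for a candidate $u$, and let $\nu$ be the measure of $g$. Put $M_l=\int(m\omega/A)^l\,\mathrm d\nu$ and $M_*=\max_{l\le2k}|M_l|$.*

1. *We have $M_*\le\|g\|$ and $|g(mz)|\le M_*e^{3A|z|}$ for all $z\in\mathbb C$.*
2. *If $|g|\le\zeta$ on a subset of a line in $|z|\le m$ of length at least $\lambda m$, where $0<\lambda\le1/2$, then $\|g\|\le\lambda^{-C_1A}\zeta$.*

*Proof.* We have $g(mz)=\sum_l M_l(Az)^l/l!$, and $A^l\ge l!$ for $l\le2k$. Cauchy's estimate gives $M_*\le\|g\|$.

Work in the variable $y=m\omega/A\in[0,1]$. Take $k$ points containing the negative atoms of $\nu$, and list each twice. Let $\pi_i$ be the monic polynomial vanishing at the first $i$ listed points. Newton's formula gives
$$
y^l=\sum_{i<2k}c_i\pi_i(y)+c(y)\pi_{2k}(y),\qquad 0\le c_i\le\tbinom li,\quad 0\le c(y)\le\tbinom l{2k}.
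$$
The measure $\pi_{2k}\nu$ is non-negative, and $|\int\pi_i\,\mathrm d\nu|\le2^iM_*$. Hence $|M_l|\le3^lM_*$, which proves part 1.

For part 2 we use Cartan's estimate [15, Ch. I, Theorem 11]. If $f$ is entire, $f(0)=1$ and $0<\xi<1$, then
$$
\log|f(z)|\ge-\Big(2+\log\frac{3e}{2\xi}\Big)\log\max_{|z'|\le4e}|f(z')|
$$
on $|z|\le2$, outside discs whose radii sum to at most $8\xi$. Apply it to $f(z)=g(z_*+mz)/g(z_*)$, where $z_*$ attains $\|g\|$, with $\xi=\lambda/17$. By part 1, the maximum is at most $e^{36A}$. The exceptional discs cannot cover the given set. ∎

**Lemma 6 (Two counting facts).**

1. *If $g$ has at most $n$ negative atoms, then $\{z\in\mathbb R:|g(z)|\le e^{h+bz}\}$ has at most $4n+4$ components.*
2. *Consider subsets of an $N$-element set, each of size at least $\alpha N$, whose pairwise intersections are smaller than $\alpha^2N/2$. There are at most $2/\alpha$ of them.*

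*Proof.* By Descartes' rule, each of $g\pm e^{h+bz}$ vanishes identically or has at most $2n+2$ real zeros. This gives part 1.

Part 2 is Johnson's bound. Trim $q$ such sets to size $a=\lceil\alpha N\rceil$. Cauchy–Schwarz gives $(qa)^2\le N(qa+q^2\alpha^2N/2)$, so $q\le2N/a$. ∎

At the end of each algorithm, Carathéodory's theorem lets us replace every listed measure by one with at most $2k+1$ atoms and the same moments up to order $2k$. By Lemma 5(1), this multiplies the error bound by at most $e^{3A}$.

### 4.2 Proof of Theorem 1

The proof alternates two steps.

**Lemma 7 (Pruning).** *Let $\alpha^2m\ge16(k+1)$ and $\zeta\ge\eta$. Suppose that a family of candidates contains some $u$ with $\|u-v\|\le\zeta$. Then we can select at most $2/\alpha$ of its members, one of which has error at most $5\zeta(4/\alpha^2)^{C_1A}$.*

**Lemma 8 (Refinement).** *Assume (3). Given a candidate $u$ with $\|u-v\|\le\zeta$, where $\zeta\ge e^{C_2m}\eta$, we can compute polynomially many candidates, one of which has error at most $\zeta e^{-\alpha^2m/4}$.*

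Start with the list $\{0\}$ and $\zeta=e^A$. Refine every member of the list, and prune the union. The new list has at most $2/\alpha$ members. If $C_0$ is large, (3) shows that one of them has error at most $\zeta/2$. After $O(A+\log(2+1/\eta))$ rounds, we have $\zeta<e^{C_2m}\eta$. Since $A\le m$, the theorem follows. ∎

#### 4.2.1 Proof of Lemma 7

The agreement set of a candidate $u'$ is $\{j:|Y_j-u'(j)|\le2\zeta\}$. Discard the candidates whose agreement sets have fewer than $\alpha m$ elements. From the rest, greedily select a maximal family whose agreement sets have pairwise intersections smaller than $\alpha^2m/2$. By Lemma 6(2), this family has at most $2/\alpha$ members.

The candidate $u$ is not discarded, so some selected $u'$ shares at least $\alpha^2m/2$ agreement points with it. At these points, $|u'-v|\le5\zeta$. By Lemma 6(1), this inequality holds on a subset of $[0,m]$ of length at least $\alpha^2m/2-4k-4\ge\alpha^2m/4$. Now apply Lemma 5(2). ∎

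#### 4.2.2 Proof of Lemma 8

Put $g(z)=(v-u)(mz)/\zeta$, so that $|g|\le1$ on the unit disc and $|g(z)|\le e^{3A|z|}$ everywhere. Let $z_j=j/m$, and let $r_j$ be a rational approximation of $(Y_j-u(j))/\zeta$. We may assume that $|r_j-g(z_j)|\le2e^{-C_2m}$ for $j\in G$.

Set $a=\lceil\alpha m\rceil$ and $\ell=\lceil2/\alpha\rceil$. By (3), both $a/(A\ell)$ and $a/\ell^2$ exceed any prescribed absolute constant when $C_0$ is large.

**Step 1: an approximate algebraic relation.** By linear algebra, find $Q(z,y)\neq0$ with
$$
\deg_zQ\le a/2,\qquad \deg_yQ\le\ell,\qquad Q(z_j,r_j)=0\quad\text{for all } j.
$$
This is possible because $Q$ has more than $m$ coefficients. Normalise the largest coefficient to have modulus one.

Let $F(z)=Q(z,g(z))$ and $\rho=e^{70}$. On $|z|=\rho$ we have
$$
|F|\le a^2\rho^{a/2}e^{3A\ell\rho}.
$$
Interpolate $F$ at $a$ points $z_j$ with $j\in G$. On the unit disc, Hermite's remainder formula bounds the interpolation error by
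$$
2\Big(\frac{2}{\rho-1}\Big)^a\max_{|z|=\rho}|F|\le e^{-32a}.
$$

For $|z|\le1$ and $|y|\le2$, the polynomial $Q$ is $e^a$-Lipschitz in $y$. So the interpolated values are at most $2e^{a-C_2m}$. The nodes are $1/m$-separated, so their Lebesgue function on the unit disc is at most $(4m)^{a-1}/(a-1)!\le e^{4m}$. For large $C_2$, the interpolant is therefore also at most $e^{-32a}$.

Let $P$ be the Taylor polynomial of $g$ of degree $a$. Cauchy's estimate on $|z|=\rho$ gives $|g-P|\le e^{-60a}$ on the unit disc. Write
$$
Q(z,P(z)+y)=\sum_{i=0}^{\ell}H_i(z)y^i .
$$
We have shown that
$$
|H_0(z)|\le e^{-30a}\qquad(|z|\le1). \tag{7}
$$

**Step 2: a segment on which the coefficients vary little.** Let $q(z)$ be a coefficient of a power of $y$ in $Q$ that itself has a coefficient of modulus one. The polynomial $q$ and the non-zero $H_i$ have at most $Z=\lceil Cm/\alpha\rceil$ zeros in total.

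Consider the $N=10Z$ heights $\tau=n/(2N)$, for $1\le n\le N$. Discard those at distance less than $1/(2N)$ from the imaginary part of a zero. This removes at most $N/5$ heights. For each zero $\xi$, the sum of $|\tau-\operatorname{Im}\xi|^{-1/2}$ over the remaining heights is at most $6N$. By Markov's inequality, some height satisfies both
$$
\sum_{q(\xi)=0}|\tau-\operatorname{Im}\xi|^{-1/2}\le24a,\qquad
\sum_{H_i\not\equiv0}\ \sum_{H_i(\xi)=0}|\tau-\operatorname{Im}\xi|^{-1/2}\le24Z. \tag{8}
$$

Put $z_*=\mathrm i\tau$. The Mahler measure of $q$ is at least $2^{-a}$, so
$$
|q(z_*)|\ge4^{-a}\prod_{q(\xi)=0}\min(1,|z_*-\xi|)\ge e^{-26a}.
$$
Since $|P|\le2$, we have $|q(z_*)|\le3^{\ell+1}\max_i|H_i(z_*)|$. Hence
$$
\max_i|H_i(z_*)|\ge e^{-27a}. \tag{9}
$$

On the segment $S=z_*+[0,\lambda]$, we have
$$
\int_S\frac{|\mathrm dz|}{|z-\xi|}\le2\sqrt{\frac{\lambda}{|\tau-\operatorname{Im}\xi|}}.
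$$
By (8), each $\log|H_i|$ with $H_i\not\equiv0$ oscillates by at most $48Z\sqrt\lambda$ on $S$. Put $\gamma=a/(2\ell(\ell+1))$, which is at least $12$. Choose $\lambda=\alpha^8/C$ so that these oscillations are at most $\gamma/8$.

**Step 3: a persistent gap between the roots.** The convex function
$$
t\mapsto\max_i\big(\log|H_i(z_*)|+it\big)
$$
has at most $\ell$ breakpoints. So one index $i_*$ attains the maximum throughout some interval $[t-\gamma,t+\gamma]\subset[-2a/\ell,-a/\ell]$. By (7) and (9), $i_*\ge1$.

For $z\in S$ and $|\log|y|-t|\le\gamma/2$, it follows that
$$
|H_i(z)y^i|\le e^{-|i-i_*|\gamma/4}\,|H_{i_*}(z)y^{i_*}|.
$$
The factors on the right sum to less than one over $i\ne i_*$. Put $r=e^{\lfloor t\rfloor}$, and note that $e^{-a-1}\le r\le e^{-\alpha^2m/3}$. Rouché's theorem gives the following property.

> (∗) For every $z\in S$, the polynomial $Q(z,\cdot)$ has a root within $r$ of $P(z)$, and has no root at a distance between $r$ and $e^6r$ from $P(z)$.

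**Step 4: following the root.** Enumerate the polynomially many choices of $\tau$, of $\lfloor t\rfloor$, and of a root of $Q(z_*,\cdot)$. For one choice, (∗) holds and the chosen root is within $r$ of $P(z_*)$. Since $|P'|\le2a$ on the unit disc, this root approximates $P$ within $2r$ on $z_*+[0,r/(2a)]$.

Suppose that we have a polynomial $\tilde P$ of degree at most $a$ with $|\tilde P-P|\le8r$ on $z_*+[0,L]$. Let $L'=\min(\lambda,L(1+a^{-2}))$. The Chebyshev polynomial satisfies $T_a(1+2a^{-2})<4$, so $|\tilde P-P|\le32r$ on $z_*+[0,L']$.

At each of $2a^2+1$ equispaced points $z$ of the longer segment, select the root of $Q(z,\cdot)$ nearest to $\tilde P(z)$, allowing an error $r$ in this comparison. The selected root is within $66r$ of $P(z)$. By (∗), it is within $r$.

Use linear programming to fit a polynomial of degree at most $a$ to the selected roots within $2r$. It differs from $P$ by at most $3r$ at the grid points. By Markov's inequality for derivatives, it differs from $P$ by at most $8r$ on the whole segment. After $O(a^3)$ such extensions we cover $S$, and then $|\tilde P-g|\le9r$ on $S$.

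**Step 5: returning to a measure.** By Lemma 4, find a candidate $u'$ with
$$
|(u'-u)(mz)-\zeta\tilde P(z)|\le18r\zeta\qquad(z\in S).
$$
The signal $v$ satisfies this with half the tolerance. Thus $|u'-v|\le27r\zeta$ on $mS$. Lemma 5(2) and (3) now give
$$
\|u'-v\|\le27\zeta\,e^{-\alpha^2m/3}(C\alpha^{-8})^{C_1A}\le\zeta e^{-\alpha^2m/4}. \qquad ∎
$$

### 4.3 Proof of Theorem 3

In this section $z$ is real. For a transform $g$, let $g_{\le b}$ and $g_{>b}$ be the transforms of the parts of its measure on the two sides of $b$. The next lemma, proved in Section 4.3.5, separates these parts at a cost that depends on the number of negative atoms and not on their spread.

**Lemma 9 (Cutting a measure).** *Let $\nu$ have at most $n\le m$ negative atoms and transform $g$, with $m\ge8$.*

1. *Suppose that $\nu$ is supported in $[0,\infty)$, that its negative atoms satisfy $|y_i-1|\ge\gamma\max(1,y_i)$ for some $\gamma\in(0,1]$, and that $|\int y^l\,\mathrm d\nu|\le1$ for $0\le l\le2n$. Then*
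$$
\Big|\int_{y\le1}y^p\,\mathrm d\nu\Big|\le(C/\gamma)^{2n+1}
$$
*for every integer $p\ge0$. The same holds for the integral over $y<1$.*
2. *Suppose that the negative atoms are at distance at least $m^{-3}$ from $b$, and that $|g(z)|\le e^{h+bz}$ on an interval of length $m^{-2}$. Then $m^{C_3(n+1)}e^{h+bz}$ bounds $|g_{\le b}|$ to the right of this interval, and bounds $|g_{>b}|$ to its left.*
3. *If $|g(z)|\le e^{h+bz}$ on two intervals of length $m^{-2}$ in $[0,m]$, then $|g(z)|\le m^{C_3(n+1)}e^{h+bz}$ between them.*

#### 4.3.1 Anchors and the invariant

Put $\beta=\alpha/4$. Choose, in this order,
$$
\varepsilon=\frac1{\lceil20C_0\beta^{-2}\log(2/\beta)\rceil},\qquad
\kappa=\frac{\varepsilon}{100C_4},\qquad
\delta=\frac{c_\alpha}{\log m},\qquad
\Delta=\Big\lceil\frac{4R}{\delta}\Big\rceil.
$$
Here $K=e^{C_4m}$ in Theorem 1, with $C_4\ge1$, and $c_\alpha>0$ is sufficiently small.

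Let $G_0$ consist of those $j\in G$ such that every interval of sample indices containing $j$ has at least a fraction $\beta$ of its elements in $G$. The set $G\setminus G_0$ is covered by intervals of density less than $\beta$. A minimal subcover has overlap at most two, so $|G_0|\ge\alpha m/2$.

For every integer $p$, list the number $p\varepsilon$ exactly $\Delta$ times for each atom of $\mu$ within $3\varepsilon$ of it. This gives slopes $c_1\le\dots\le c_M$, where $\Delta\le M\le7k\Delta$. By convention, $c_i=-\infty$ for $i<1$ and $c_i=+\infty$ for $i>M$.

By (5), we have $3M\le|G_0|$. Discard the first and last $M$ elements of $G_0$, and choose *anchors* $j_1<\dots<j_M$ from the rest. Put $U_i=[j_i,j_i+1]$.

Let $\theta$ be the convex, piecewise linear function with $\theta(0)=0$ and slope $c_i$ on $[j_i,j_{i+1}]$. It has slope $c_1$ before $j_1$ and slope $c_M$ after $j_M$. Its values at integers lie in $\varepsilon\mathbb Z$, and $|\theta|\le(\Omega+1)m$ on $[0,m]$.

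The algorithm does not know the anchors or $\theta$. It maintains a pool of measures and an integer $h$, with the following invariant.

> (I$_h$) For every $i$, some member $f$ of the pool satisfies $|f-v|\le e^{h+\theta}$ on $U_i$.

The pool $\{0\}$ satisfies this for $h=\lceil(2\Omega+1)m\rceil$. We show how to decrease $h$ by one as long as
$$
h\ge\log\eta+(\Omega+3)m. \tag{10}
$$

#### 4.3.2 The scales around an anchor

Fix $i$. Let $d'\ge0$ be the largest integer with $c_{i+2d'}-c_{i-2d'}\le\varepsilon$. Put
$$
d=\max\big(d',\lfloor1/(2\delta)\rfloor\big),\qquad d_t=R^{t-1}d,\qquad L=\lceil\kappa d\rceil.
$$
Define the central window $J_0=[j_i-L,j_i+L]$. For $t\ge1$, define the *stretches*
$$
J_t=[j_{i+d_t},\ j_{i+2d_t}+1],\qquad J_{-t}=[j_{i-2d_t},\ j_{i-d_t}+1],
$$
whenever the required anchors exist.

Let $D_t$ be the convex hull of $J_0$ and the existing stretches $J_{\pm1},\dots,J_{\pm t}$. Since $R\ge8$, the stretches $J_{\pm t}$ are at distance at least $d_t/2$ from $D_{t-1}$. Every stretch, and also $J_0$, contains an anchor. So at least a fraction $\beta$ of its samples is reliable.

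Let $b_t$ be the smallest point of $m^{-3}\mathbb Z$ that is at least $c_{i+2d_t}+\varepsilon$ and is at distance at least $m^{-3}$ from the atoms of $\mu$. Then $b_t\le c_{i+2d_t}+2\varepsilon$. Define $b_{-t}$ symmetrically, below $c_{i-2d_t}-\varepsilon$. When the corresponding stretch does not exist, put $b_{\pm t}=\pm\infty$.

The bands $\Lambda_t=(b_{-t},b_t]$ are nested. We have $\Lambda_T=\mathbb R$ for some $T\le2+\log m/\log R$.

Let $n_t$ be the number of atoms of $\mu$ in $\Lambda_t$. We claim that
$$
n_{t+1}\le\delta d_t\qquad(t\ge1). \tag{11}
$$
Since $d_{t+1}>d'$, the two slopes $c_{i\pm2d_{t+1}}$ differ by at least $2\varepsilon$. Each atom in $\Lambda_{t+1}$ is therefore within $3\varepsilon$ of a multiple of $\varepsilon$ that lies strictly between these slopes. That atom contributes $\Delta$ entries to the list of slopes, and at most $4d_{t+1}$ entries lie strictly between the two. Thus $\Delta n_{t+1}\le4Rd_t$, which proves (11).

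Also $d\ge1/(3\delta)$, so $n_{t+1}+1\le4\delta d_t$. For small $c_\alpha$, this gives
$$
10\,m^{C_3(n_{t+1}+1)}\le e^{\kappa d_t},\qquad 4n_{t+1}+4<\beta^2d_t/2. \tag{12}
$$

The central band satisfies a dichotomy. If $d=d'$, then $\Lambda_1$ has width at most $5\varepsilon$. Otherwise $n_1\le\delta d<1$, and $\Lambda_1$ contains no atom of $\mu$.

Finally, let $\bar\theta$ be obtained from $\theta$ by replacing it with its chord on each stretch. Then $\bar\theta$ is convex, $\bar\theta\ge\theta$, and $\bar\theta=\theta$ on $J_0$.

**Lemma 10 (Propagation towards the centre).** *Let $g=u-v$ for a candidate $u$, and let $g_t$ be the part of $g$ with frequencies in $\Lambda_t$. Suppose that each stretch $J_{\pm t}$ contains more than $4n_{t+1}+4$ points, at mutual distances at least $m^{-2}$, at which $|g|\le e^{h+\bar\theta+2\kappa d_t}$. Then, for $1\le t\le T$,*
$$
|g-g_t|\le e^{h+\bar\theta-\varepsilon d_t/4}\qquad\text{on }D_{t-1}. \tag{13}
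$$

*Proof.* We use descending induction. The case $t=T$ is trivial. Assume (13) for $t+1$, and suppose that $J_t$ exists.

At the given points of $J_t$, we have $|g_{t+1}|\le2e^{h+\bar\theta+2\kappa d_t}$. The function $\bar\theta$ is affine on $J_t$. By Lemma 6(1), the same bound holds on some interval $[z_0,z_0+m^{-2}]\subset J_t$.

Up to the right end of $J_t$, the slopes of $\bar\theta$ are at most $b_t-\varepsilon$. We may therefore apply Lemma 9(2) with the line of slope $b_t$ through $(z_0,\bar\theta(z_0))$. For $z\in D_{t-1}$, this and (12) give
$$
|(g_{t+1})_{>b_t}(z)|\le e^{h+\bar\theta(z_0)+b_t(z-z_0)+3\kappa d_t}
\le e^{h+\bar\theta(z)+3\kappa d_t-\varepsilon d_t/2}.
$$
If $J_t$ does not exist, this part is zero. The part below $b_{-t}$ satisfies the same bound, by symmetry. Adding these two bounds to the bound on $g-g_{t+1}$ proves (13). ∎

#### 4.3.3 One round of the algorithm

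A *configuration* consists of $d$, $j_i$, $\theta(j_i)$, $b_{\pm1}$, the endpoints of the stretches, and the values of $\theta$ at those endpoints. With $N=m(1+\Omega)$, there are $N^{O_\alpha(T)}$ possible configurations. For every one of them, the algorithm performs the three steps below. We analyse the correct configuration for anchor $i$.

**Combine.** Each stretch begins and ends with a unit interval of the form $U_{i'}$. Assign a member $f$ of the pool to each of these at most $4T$ intervals, in every possible way. For each assignment, use Lemma 4 to seek a candidate $u$ with $|u-f|\le2e^{h+\bar\theta}$ on each interval.

By (I$_h$), some assignment succeeds and gives $|u-v|\le3e^{h+\bar\theta}$ on all these intervals. Lemma 10 then applies to $g=u-v$. In particular, $|g_{t+1}|\le4e^{h+\bar\theta}$ on both end intervals of $J_{\pm t}$. By Lemma 9(3), (12) and (13),
$$
|u-v|\le e^{h+\bar\theta+\kappa d_t}\qquad\text{on }J_{\pm t}. \tag{14}
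$$

**Prune.** In the stretch $J=J_{\pm t}$, define the agreement set of a candidate $u'$ by
$$
|Y_j-u'(j)|\le2e^{h+\bar\theta(j)+\kappa d_t}.
$$
Let $|J|$ be the number of samples in $J$. Keep the candidates with at least $\beta|J|$ agreements in every stretch. By (10) and (14), the candidate $u$ is kept.

Say that two candidates *overlap* if they share at least $\beta^2|J|/2$ agreements in every stretch. Greedily select a maximal family in which no two candidates overlap.

To bound its size, colour each pair by a stretch in which the pair fails to overlap. By Lemma 6(2), a monochromatic clique has at most $2/\beta$ members. Ramsey's theorem then bounds the size of the family by $(2T)^{2T(2/\beta+1)}$.

Some selected $u'$ overlaps $u$. At their common agreement points in $J_{\pm t}$,
$$
|u'-v|\le5e^{h+\bar\theta+\kappa d_t}.
$$
By (12), Lemma 10 applies to $u'-v$. Use the subscripts "in" and "out" for the parts inside and outside $\Lambda_1$. We obtain
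$$
|u'_{\rm out}-v_{\rm out}|\le e^{h+\theta-\varepsilon d/4}\qquad\text{on }J_0. \tag{15}
$$

**Decode the centre.** For every selected $u'$, add $u'_{\rm out}$ to the new pool. If $\Lambda_1$ contains no atom of $\mu$, then (15) already gives (I$_{h-1}$) at anchor $i$.

If $\Lambda_1$ has width at most $5\varepsilon$, also consider the data $Y_j-u'_{\rm out}(j)$ for $j\in J_0$. By (10) and (15), on the reliable samples these differ from $v_{\rm in}(j)$ by at most $2e^{h+\theta(j)-\varepsilon d/4}$.

Multiply these data by $e^{-b_{-1}j}$, move the origin to the left end of $J_0$, and rescale to make the mass at most one. The result is an instance of (6) with:

- $2L+1$ samples, of which at least a fraction $\beta$ is reliable;
- frequencies in $[0,5\varepsilon]$;
- at most $\lceil\delta d\rceil$ atoms.

Our choices of $\varepsilon$ and $c_\alpha$ ensure the hypothesis of Theorem 1 for this instance. Run that algorithm, undo the changes of scale, and add $u'_{\rm out}$ to each output. Put the resulting measures in the new pool.

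On $J_0$, the function $\theta(z)-b_{-1}z$ oscillates by at most $10\varepsilon L\le L$. Hence one of the new measures has error at most
$$
\big(1+2e^{C_4(2L+1)+2L}\big)\,e^{h+\theta-\varepsilon d/4}\le e^{h-1+\theta}
$$
on $U_i$. The last inequality follows from $\kappa=\varepsilon/(100C_4)$ and the lower bound on $d$. This proves (I$_{h-1}$).

#### 4.3.4 Running time and output

The new pool replaces the old one. Its size is $N^{O_\alpha(T)}$, whatever the size of the old pool, because each configuration is pruned separately. A round therefore examines $N^{O_\alpha(T^2)}$ assignments. There are $O(N+\log(2+1/\eta))$ rounds, which gives the stated running time.

When (10) fails, some pool member is within $\zeta_0=\eta e^{(2\Omega+4)m}$ of $v$ on a unit interval. For each pool member and each interval $[j,j+1]\subset[0,m]$, use Lemma 4 to seek a candidate within $2\zeta_0$ of that member on that interval. By Lemma 5(2), one of these candidates has error at most $3\zeta_0m^{C_1A}$.

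Lemma 7 reduces this family to at most $2/\alpha$ candidates. The final error is at most $m^{C(m+m\Omega)}\eta$, as required. ∎

#### 4.3.5 Proof of Lemma 9

**Part 1.** Put
$$
Q(y)=\prod_i\Big(\frac{y-y_i}{\max(1,y_i)}\Big)^2,\qquad
H(y)=\frac1{2\pi\mathrm i}\oint_{|\xi|=1}\frac{\xi^p\,(Q(\xi)-Q(y))}{Q(\xi)(\xi-y)}\,\mathrm d\xi .
$$
On the unit circle, $|Q|\ge\gamma^{2n}$. Both $Q$ and $H$ are polynomials of degree at most $2n$, and the absolute values of their coefficients sum to at most $(C/\gamma)^{2n}$.

For $0\le y\le1-\gamma/2$, Cauchy's formula gives
$$
y^p-H(y)=\frac{Q(y)}{2\pi\mathrm i}\oint\frac{\xi^p\,\mathrm d\xi}{Q(\xi)(\xi-y)}.
$$
For $y>1-\gamma/2$, shrink the circle to radius $1-3\gamma/4$. This crosses no zero of $Q$, and on the new circle $|Q|\ge(\gamma/4)^{2n}$. The displayed expression, taken over the new circle, equals $-H(y)$. In addition, $Q(y)\ge(\gamma/2)^{2n}$ for $1-\gamma/2\le y\le1$.

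These bounds together give
$$
|y^p\mathbf 1_{y\le1}-H(y)|\le(C/\gamma)^{2n+1}Q(y)\qquad(y\ge0),
$$
and likewise with $\mathbf 1_{y<1}$. Since $Q$ vanishes at the negative atoms of $\nu$,
$$
\Big|\int_{y\le1}y^p\,\mathrm d\nu\Big|\le\Big|\int H\,\mathrm d\nu\Big|+(C/\gamma)^{2n+1}\int Q\,\mathrm d\nu.
$$
The moment bounds give the claim, after an enlargement of $C$.

**Part 2.** We may assume that $h=b=0$ and that the interval is $[0,m^{-2}]$. Given $z\ge m^{-2}$, choose $\tau\in[1/(4m^3),1/(2m^3)]$ such that $p=z/\tau$ is an integer. In the variable $y=e^{\tau\omega}$, the moments of order $l\le2n$ are $g(l\tau)$, and so are bounded by one. Part 1 with $\gamma=m^{-7}$ bounds $g_{\le0}(z)$. Reflecting $z$ and $\omega$ gives the other bound.

**Part 3.** Move $b$ by at most $1/m$ so that it is at distance at least $m^{-3}$ from the negative atoms. This changes $e^{bz}$ on $[0,m]$ by a factor of at most $e$. Bound $g_{\le b}$ from the left interval and $g_{>b}$ from the right interval, and enlarge $C_3$ if necessary. ∎

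### 4.4 Proof of Proposition 2

Let $\nu$ be the measure of $u-v$, and put $\zeta=K\eta$. By Lemma 5(1), the moments of $m\omega/A$ up to order $2k$ are at most $\zeta$ in modulus. Let $F(b)=\nu\{m\omega/A\le b\}$, so that $|F|\le1$.

Suppose that $b\in[0,1]$ is at distance at least $2\gamma$ from the rescaled atoms of $\mu$. Lemma 9(1), in the variable $y=m\omega/A+1-b$, gives
$$
|F(b)|\le(C/\gamma)^{2k+1}\zeta.
$$
The remaining values of $b$ have total length at most $4k\gamma$. Take $\gamma=C\zeta^{1/(2k+2)}$, noting that the next bound is trivial if this exceeds one. Then
$$
\int_0^1|F|\le Ck\,\zeta^{1/(2k+2)}.
$$

The quantity to be estimated is the integral of $f(t)e^{t^2/\sigma^2}$ against $\nu$, where $t=\omega/\Omega$. This function and its derivative in $t$ are bounded by $Ce^{2/\sigma^2}$. We also have $|F(1)|\le\min(1,\zeta)$ and $A/(m\Omega)\le k+1$. Integration by parts completes the proof. ∎

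## 5 Conclusion

For equispaced Gaussian samples of sufficient precision, an adversarial majority of outliers is not a computational obstacle to non-negative super-resolution. For any fixed reliable fraction, a list of constant size can be found in polynomial time from $O(k+\sigma^{-2})$ samples, or from $O(k^{1+\gamma})$ samples regardless of $\sigma$.

The constants in our proofs are very large, and we have not tested the algorithms numerically. We do not know whether $O(k)$ samples suffice in polynomial time for every $\sigma$, or whether the factor $\alpha^{-2}$ in (3) can be reduced to $\alpha^{-1}$. Signed sources and higher dimensions are not covered.

## Appendix A The convex subproblem

We prove Lemma 4. Divide each constraint by $e^{h_i+b_iz}$ and truncate the exponential series. Candidates have mass at most one, so polynomially many terms give a uniform error below $1/100$. Each constraint now bounds a polynomial in $z$ whose coefficients are affine in finitely many moments of the candidate.

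By Markov's inequality for derivatives, we may replace each segment by polynomially many points. We also replace the complex modulus by a fixed polygon, and restrict $\omega$ to a grid whose spacing has polynomially many bits. With a small loss in each step, the total loss is less than the allowed factor of two.

The result is a linear program with polynomially many constraints and one non-negative variable for each grid point. Its dual is a discretised semi-infinite program, as in [1]. Separation for this dual requires maximising a univariate polynomial over the grid, which can be done in polynomial time by isolating the real roots of its derivative. The ellipsoid method [16] solves the dual and recovers a primal solution supported on the polynomially many grid points that it generates. ∎

## References

1. S. Chrétien, A. Thompson and B. Toader. The dual approach to non-negative super-resolution: perturbation analysis and $\ell_1$ data fidelity. arXiv:2007.02708.
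2. G. Schiebinger, E. Robeva and B. Recht. Superresolution without separation. arXiv:1506.03144.
3. A. Eftekhari, J. Tanner, A. Thompson, B. Toader and H. Tyagi. Sparse non-negative super-resolution: simplified and stabilised. arXiv:1804.01490.
4. B. Bernstein and C. Fernandez-Granda. Deconvolution of point sources: a sampling theorem and robustness guarantees. arXiv:1707.00808.
5. C. Fernandez-Granda, G. Tang, X. Wang and L. Zheng. Demixing sines and spikes: robust spectral super-resolution in the presence of outliers. arXiv:1609.02247.
6. E. L. Kaltofen and C. Pernet. Sparse polynomial interpolation codes and their decoding beyond half the minimal distance. arXiv:1403.3594.
7. E. L. Kaltofen and Z.-H. Yang. Sparse interpolation with errors in Chebyshev basis beyond redundant-block decoding. arXiv:1912.05719.
8. M. Sudan. Decoding of Reed Solomon codes beyond the error-correction bound. *J. Complexity* 13, 1997.
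9. V. Guruswami and M. Sudan. Improved decoding of Reed–Solomon and algebraic-geometry codes. *IEEE Trans. Inform. Theory* 45, 1999.
10. S. Arora and S. Khot. Fitting algebraic curves to noisy data. *J. Comput. System Sci.* 67, 2003.
11. S. Karmalkar, A. Klivans and P. Kothari. List-decodable linear regression. *NeurIPS*, 2019.
12. P. Raghavendra and M. Yau. List decodable learning via sum of squares. *SODA*, 2020.
13. E. Bombieri and J. Pila. The number of integral points on arcs and ovals. *Duke Math. J.* 59, 1989.
14. Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. arXiv:1807.07237.
15. B. Ya. Levin. *Distribution of Zeros of Entire Functions*. American Mathematical Society, 1964.
16. M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
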